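# The Size of Sound Logical Explanations for Mean Aggregation Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sound explanation of a graph neural network (GNN) prediction is a rule that derives the prediction and, on every dataset, derives only facts that the GNN predicts. For mean aggregation, the known general construction transcribes the whole neighbourhood of a vertex. We determine how short sound explanations can be.

For an $L$-layer mean-GNN with arbitrary weights, every prediction with positive margin on a dataset of degree $n$ has a sound ALCQ explanation of size $K^{O(1)}(\log n)^{L-1}$. Here $K$ depends on the signature, on $L$, and on the ratio of weight norm to margin, but not on the width of the network. With ratio quantifiers, one sound rule of size $K^{O(1)}$ derives all predictions of that margin on all datasets. The exponent $L-1$ is optimal and polynomial dependence on $K$ is necessary, already for non-negative weights.

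Similar upper bounds hold for attention. For max and sum aggregation they fail in every rule language: with constant layer norms and margin, the required size can be a tower of exponentials of height $L-1$.

## 1 Introduction

GNNs such as R-GCN [1] are widely used to complete knowledge graphs, but they give no reasons for the facts they add. A logical rule can supply a reason, provided that it is *sound*: whatever it derives, on any dataset, the GNN also predicts. GNNs with non-negative weights and max or sum aggregation have equivalent Datalog programs [2, 3]. Trained sum-GNNs with unrestricted weights often have no sound Datalog rules at all [4].

Morris and Horrocks [5] took up mean aggregation, for networks with non-negative weights (MAGNNs). They show that a MAGNN need not have an equivalent first-order program, and that its sound rules in the monotonic logic ELUQ are very limited. They also give a sound explanation for every prediction, in a language they call $\Omega$.

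That explanation lists the entire $L$-hop neighbourhood of the vertex. One explanation in their experiments has 1914 body concepts, and they name size and poor generalisation to other degrees as the two main problems with such rules [5, Appendix B.2]. They conclude that max or sum aggregation may be preferable when soundness matters.

This leaves a basic question open. A mean depends on every neighbour, and a wide network depends on many neurons. Must a sound explanation be as large as the data, or as the model?

**Our Contribution.** We show that it need be neither, and determine its worst-case size up to a polynomial.

- **Upper bounds (Theorem 1).** Every mean-GNN, including those with negative weights, has a short sound rule that derives all its predictions of a given margin. The size does not depend on the width. It is independent of the data if ratio quantifiers are allowed, and polylogarithmic in the degree in ALCQ. We also give a negation-free version for MAGNNs and a version for attention.
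- **Lower bounds (Theorem 4).** The power of the logarithm is exactly right, and the polynomial dependence on the other parameters is unavoidable. No pruning of $\Omega$-rules can approach these bounds.
- **Max and sum (Theorem 6).** For these aggregation functions, no elementary bound in terms of signature, depth, norm and margin holds in any rule language.

## 2 Background

**Datasets.** We use the canonical encoding of [3, 5], with $\delta\ge1$ unary and $k\ge1$ binary predicates. A dataset $D$ is a finite set of facts. The *$P$-neighbours* of a constant $a$ are the constants $b$ with $P(a,b)\in D$, and their number is the *$P$-degree* of $a$. The *degree* of $D$ is the largest such number.

A *pointed dataset* is a pair $x=(D,a)$. If $a$ does not occur in $D$, it is treated as an isolated vertex. For a real function $g$ on pointed datasets, $(\mathrm{mean}_P\, g)(D,a)$ is the mean of $g(D,b)$ over the $P$-neighbours $b$ of $a$, or $0$ if there are none. Logarithms are to base 2.

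**Rules.** A rule $C\sqsubseteq A$ derives $A(a)$ on $D$ when $(D,a)\models C$. ALCQ concepts are given by

$$C::=\top\mid\bot\mid U\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\exists P.C\mid\forall P.C\mid{\ge_m}P.C\mid{\le_m}P.C .$$

We identify a concept with its indicator function and write $\rho_P(C)=\mathrm{mean}_P\,C$. *Ratio concepts* have the same atoms and connectives, but their only quantifier is $\langle p\rangle P.C$, which means $\rho_P(C)\ge p$ for a rational $p$. This is essentially the ratio modal logic of Schönherr and Lutz [6].

The $\Omega$-concepts of [5] are built from $\top$, atoms, $\sqcap$ and $\exists_mP.(C_1,\dots,C_m)\sqcap{\le_{m'}}P.\top$. The operator $\exists_m$ asks for $m$ distinct $P$-neighbours that satisfy $C_1,\dots,C_m$ respectively.

The *size* of a concept is the number of nodes in its syntax tree, and its *depth* is the height of that tree. Auxiliary predicates are not allowed. The size of a rule is the size of its body.

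**Graph Neural Networks.** A mean-GNN with $L\ge1$ layers starts from the Boolean vectors $\mathbf v_0$ of unary facts and computes

$$\mathbf v_\ell=\sigma_\ell\Big(\mathbf b_\ell+\mathbf A_\ell\mathbf v_{\ell-1}+\sum_P\mathbf B^P_\ell\,\mathrm{mean}_P\,\mathbf v_{\ell-1}\Big).$$

Weights and hidden dimensions are arbitrary. The activations are 1-Lipschitz, as ReLU and sigmoid are, and may differ between neurons. Other Lipschitz constants can be moved into the weights. In a *MAGNN*, the matrices are non-negative and the activations are non-negative and non-decreasing. Max-GNNs and sum-GNNs replace the mean by the coordinatewise maximum or sum.

We fix an output predicate $A$ and write $f(x)$ for its coordinate of $\mathbf v_L$. The network predicts $A(a)$ if $f(D,a)\ge t$, where $t$ is its threshold.

**Soundness, Margin and Gain.** A rule $C\sqsubseteq A$ is *sound* if every fact it derives on any dataset is predicted on that dataset. An *explanation* of a prediction is a sound rule that derives it. A prediction has *margin* $\gamma$ if $f(D,a)\ge t+\gamma$.

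A margin is meaningful only relative to the scale of the weights. Put

$$\Lambda_\ell=\max\Big\{1,\ \max_i\Big(|\sigma_\ell(\mathbf b_\ell)[i]|+\sum_j|\mathbf A_\ell[i,j]|+\sum_{P,j}|\mathbf B^P_\ell[i,j]|\Big)\Big\}.$$

Let $\Gamma_\ell=\Lambda_1\cdots\Lambda_\ell$, and call $\Gamma=\Gamma_L$ the *gain*. For $0<\gamma\le\Gamma$, our bounds are stated in terms of

$$K=\delta\,(k+1)^L\,\Gamma/\gamma .$$

## 3 The Size of Sound Explanations

### 3.1 Short Sound Rules for Mean-GNNs

Equivalent first-order programs need not exist [5]. We keep soundness exact and give up only the predictions that lie within $\gamma$ of the threshold.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold for every mean-GNN, every $0<\gamma\le\Gamma$ and every $n\ge2$.*

1. *Some sound ratio rule of size at most $K^c$ derives every prediction of margin $\gamma$ on every dataset.*
2. *Some sound ALCQ rule of size at most $K^c(\log n)^L$ derives every prediction of margin $\gamma$ on every dataset of degree at most $n$.*
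3. *Every prediction of margin $\gamma$ on a dataset of degree at most $n$ has an ALCQ explanation of size at most $K^c(\log n)^{L-1}$.*

All three rules are sound on datasets of every degree. They imply $f>t$, so the theorem also covers strict thresholds. If only $L'\ge1$ of the layers aggregate, then $L'$ can replace $L$ in the exponents of $\log n$.

The explanation of $A(a)$ in part 3 depends on the dataset only through $n$ and the dyadic ranges $[2^j,2^{j+1})$ containing the degrees of $a$. It derives every other prediction of margin $\gamma$ that shares these.

Suppose that the parameters are rational and the activations can be evaluated in polynomial time. Then a randomised algorithm finds the rules in expected time polynomial in the size of the network, the size bound and $\log n$. Failure probability $\zeta$ costs a further factor polynomial in $\log(2/\zeta)$.

For example, let $f=\mathrm{mean}_P\,\mathrm{mean}_P\,U$ and $t=1/2$. Suppose that $a$ has 1000 neighbours, and that 900 of them have $U$ on at least 90% of their own neighbours. Then $\langle0.9\rangle P.\langle0.9\rangle P.U\sqsubseteq A$ explains $A(a)$. So does

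$${\le_{1000}}P.\top\ \sqcap\ {\ge_{900}}P.\bigsqcup_N\big({\ge_{\lceil0.6N\rceil}}P.U\sqcap{\le_N}P.\top\big)\ \sqsubseteq\ A,$$

where $N$ ranges over the $O(\log n)$ numbers $\lfloor1.5^j\rfloor\le1.5n$.

*Proof sketch.* The full proof is in Appendices A.1–A.3. It has three steps.

First, we replace the network by a random expression of fan-in two and depth $O(\log K)$ that is accurate on any one input.

Second, we show that an average of $K^{O(1)}$ such expressions is accurate on *all* inputs at once, as soundness requires. This uses a property of the mean: a signed sum of means is the mean of a signed sum, so it is bounded by its value at a single neighbour.

Third, we translate the expression into a concept by signed-digit arithmetic. This multiplies the depth by a constant and, in ALCQ, adds $\log\log n$ for each nested mean. ∎

These rules may contain negation. For MAGNNs it can be avoided, at the price of a larger exponent of $K$. Call a concept *positive* if it is built from $\top$, $\bot$, atoms, $\sqcap$, $\sqcup$ and ${\ge_m}P.C\sqcap{\le_{m'}}P.\top$.

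**Proposition 2.** *For MAGNNs, parts 2 and 3 of Theorem 1 hold with positive concepts and with $K^{O(L)}$ in place of $K^c$.*

A graph attention network [7] replaces the means by *heads*. Each head has a predicate $P$, a matrix $\mathbf B$ and vectors $\mathbf s,\mathbf s'$. It averages over the $P$-neighbours $u$ of $v$ with weights proportional to $\kappa(\mathbf s\cdot\mathbf v_{\ell-1}+\mathbf s'\cdot\mathbf u_{\ell-1})$, where $\kappa=\exp\circ\,\mathrm{LeakyReLU}$. Call the network *$\Lambda$-bounded* if every $\|\mathbf s\|_1$, $\|\mathbf s'\|_1$ and $\Lambda_\ell$ is at most $\Lambda$, where $\Lambda_\ell$ now sums over heads.

**Corollary 3.** *Fix $L$ and $\Lambda$. For $\gamma\le1$, Theorem 1 holds for $\Lambda$-bounded attention networks with $L$ layers, with a polynomial in $\delta$, $k$ and $1/\gamma$ in place of $K^c$. The polynomial does not depend on the width or the number of heads.*

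The proofs are in Appendices A.4 and A.5.

### 3.2 Matching Lower Bounds

The bounds are already attained by very simple networks. Call a MAGNN *plain* if it has ReLU activations, zero biases, hidden dimension 1 and gain 1.

**Theorem 4.**

1. *For all integers $L\ge2$ and $w\ge1$ there is a plain $L$-layer MAGNN with the following property. For every integer $S\ge1$, it makes a prediction of margin $3^{2-L}/(8w)$, on a dataset of degree at most $w\max\{2^{S+1},S^{L-1}\}$, whose ALCQ explanations all have size at least $wS^{L-1}/2$.*
2. *For all $\delta,k,L$, some plain $L$-layer MAGNN makes a prediction of margin $1/2$, on a dataset of degree 1, whose ALCQ explanations all have size at least $\delta k^L/2$.*
3. *For all $n,L$, some plain $L$-layer MAGNN makes a prediction of margin $1/2$, on a dataset of degree $n$, whose $\Omega$-explanations all have size at least $n^L/2$.*

With $w=1$, part 1 gives a fixed network and a fixed margin that require size of order $(\log n)^{L-1}$. With $L=2$ and $S=1$, it gives size linear in $n$ at margin $1/(2n)$. So the margin cannot be dropped from Theorem 1.

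**Corollary 5.** *Let $L\ge2$ and $\Gamma/\gamma\ge9^L$, and let $n$ be large in terms of $L$ and $\Gamma/\gamma$. Over all mean-GNNs and predictions with parameters $\delta,k,L,\Gamma,\gamma,n$, the worst-case size of a shortest ALCQ explanation is*

$$\big(K(\log n)^{L-1}\big)^{\Theta(1)},$$

*with absolute constants in the exponent. The same holds for MAGNNs.*

*Proof sketch.* The full proofs are in Appendix A.6. A number restriction can tell a large fraction from a small one only at degrees comparable to its own number. We give the root one subtree for each sequence of $L-1$ degree scales. A sound rule needs a separate chain of nested restrictions for at least half of these sequences. ∎

### 3.3 Max and Sum Aggregation

A fixed monotonic max-GNN has an equivalent Datalog program [2], so its explanations have bounded size. However, that bound cannot be controlled by norm and margin in any elementary way. For a multiple $\delta\ge128$ of 16, put $m_0=\delta$ and $m_{\ell+1}=2^{m_\ell/16}$.

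**Theorem 6.** *Fix any rule language whose rules are written as binary strings. For every $L\ge1$ there is an $L$-layer ReLU max-GNN with non-negative weights, $k=1$ and gain $4^L$ that has the following property. It makes a prediction of margin $1/2$, on a dataset of degree $n=m_{L-1}/2$, whose explanations all have at least $n/8$ bits. The same holds for sum-GNNs.*

Here $K=2\delta8^L$. Every mean-GNN with these parameters, however wide, has ratio explanations of size $(2\delta8^L)^c$. For two layers, the gap is already polynomial against exponential in $\delta$.

*Proof sketch.* The full proof is in Appendix A.7. A maximum can take each coordinate from a different neighbour. A layer of constant norm can therefore recognise exponentially many sets of neighbour types, and this repeats at every layer. ∎

## 4 Discussion

**Our Contribution.** The obstacles to exact rule extraction found in [5] do not prevent short sound explanations. Once predictions close to the threshold are set aside, one sound rule describes a mean-GNN, and its size is governed by the weight norms rather than the number of weights. By this measure, mean and attention compare favourably with max and sum.

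**Logical Explanations for GNNs.** The closest result is Theorem 6 of [5]. It needs no margin, but it assumes non-negative weights and yields rules as large as the unravelled neighbourhood. Pluska et al. [8] distil GNNs into decision trees over counting formulas that can express proportions, without a soundness guarantee. Recent work [9] studies the computational complexity of checking and minimising sufficient reasons, which are parts of the input graph.

**Mean-GNN Theory.** Barceló et al. [10] linked GNNs to ALCQ. On graphs of bounded degree, every GNN has an equivalent ALCQ concept, obtained by listing neighbourhood types [11, Theorem 11]. Schönherr and Lutz [6] translate mean-GNNs into ratio modal logic, with a separate formula for each bound on the graph size. Theorem 1(1) is a uniform, polynomial-size counterpart, with a margin in place of exact equivalence. Grohe [12] approximates GNNs in a counting logic with arithmetic, by simulating the given network.

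**Network Compression.** Our proofs borrow several tools. Sampling the weights of a norm-bounded deep network appears in Barron and Klusowski [13]. Lemma 8 is an instance of multilevel Monte Carlo [14], which has been applied to nested expectations [15] and, by Jacot [16], to circuit approximation of sums of functions. The bounds of [13] and the multilevel bound of [16] control average error over an input distribution, which does not suffice for soundness.

Lemma 9 peels off layers as in Bartlett and Mendelson [17], but takes the supremum over graphs instead of networks. Signed-digit arithmetic is due to Avizienis [18].

**Limitations.** The constant $c$ is large and unoptimised, and trained networks can have large gain. We have run no experiments and do not claim that the construction yields readable rules on benchmarks. The width-independent algorithm can fail with small probability, and we have no efficient test for failure. Appendix A.4 gives a deterministic alternative for MAGNNs, whose size depends on the width. Theorem 4 concerns rules without auxiliary predicates. Finally, the networks in Theorem 6 are very wide, as they must be.

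## A Proofs

Constants in $O(\cdot)$ are absolute, except in Appendix A.5.

### A.1 Compressing the Network

Write $\mathrm{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$.

**Definition 7.** *Expressions* are given by

$$e::=0\mid U\mid\psi(e+e')\mid\mathrm{mean}_P\,e,$$

where $\psi:\mathbb R\to[-1,1]$ is any 1-Lipschitz function. We call $\psi(\cdot+\cdot)$ a *gate*. The *depth* of an expression is the height of its syntax tree. Its *modal depth* is the largest number of means on a branch.

An expression denotes a function from pointed datasets to $[-1,1]$. One gate computes each of $\psi(e)$, $-e$, $e/2$, $(e+e')/2$ and $\mathrm{clip}(e+e')$. Averaging $2^s$ expressions adds depth $s$. To compute $\mathrm{clip}(e+2e')$, form $(e/2+e')/2$ and double it twice with clipping. This places $e$ at depth 4 and $e'$ at depth 3.

**Normalising the Neurons.** By induction, $|\mathbf v_\ell[i]|\le\Gamma_\ell$, where $\Gamma_0=1$. Call $h=\mathbf v_\ell[i]/\Gamma_\ell$ a *normalised neuron* of layer $\ell$. For $\ell\ge1$, let $\sigma$ and $b$ be its activation and bias, and let $W$ be the sum of the absolute values of its weights. Then

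$$h=\varphi\Big(\sum_jp_jg_j\Big),\qquad\varphi(z)=\mathrm{clip}\big(\sigma(b+W\Gamma_{\ell-1}z)/\Gamma_\ell\big).\tag{1}$$

Here $j$ ranges over the non-zero weights, and $p_j$ is the absolute value of weight $j$ divided by $W$. Each $g_j$ is $\pm h_j$ or $\pm\mathrm{mean}_P\,h_j$ for a normalised neuron $h_j$ of layer $\ell-1$. If $W=0$, use a single arbitrary term $g_1=h_1$. In all cases $p$ is a probability distribution and $\varphi$ is 1-Lipschitz.

All random expressions below take finitely many values. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Lemma 8.** *For each normalised neuron $h$ of layer $\ell$ and each integer $q\ge0$, there is a random expression $F_{h,q}$ of depth at most $8(q+\ell)$ such that*

$$\|F_{h,q}(x)-h(x)\|_2\le7^\ell2^{-q}\quad\text{for every }x.$$

*Its modal depth is at most the number of aggregating layers among the first $\ell$.*

*Proof.* We use induction on $\ell$.

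**Base Case.** For $\ell=0$, the neuron is an atom, and we take $F_{h,q}=h$.

**Inductive Step.** Write $h$ as in (1) and put $E=7^{\ell-1}$. Obtain $G_{j,i}$ from $g_j$ by replacing $h_j$ with $F_{h_j,i}$, and put $G_{j,-1}=0$. By the induction hypothesis and Minkowski's inequality,

$$\|G_{j,i}(x)-g_j(x)\|_2\le E2^{-i}\qquad(i\ge-1).$$

For $0\le i\le q$, draw $J$ from $p$ and put $H_i=(G_{J,i}-G_{J,i-1})/2$. Then $\|2H_i(x)\|_2\le3E2^{-i}$. Let $\Delta_i$ be the average of $16^{q-i}$ independent copies of $H_i$. Define

$$S_{-1}=0,\qquad S_i=\mathrm{clip}(S_{i-1}+2\Delta_i),\qquad F_{h,q}=\varphi(S_q).$$

Fix $x$ and put $\mu_i=\mathbb E\,G_{J,i}(x)$. The variable $2\Delta_i(x)$ has mean $\mu_i-\mu_{i-1}$ and standard deviation at most $3E2^{-i}4^{-(q-i)}$. Since $\mu_i\in[-1,1]$, clipping does not increase the distance to $\mu_i$. Hence

$$\|S_q(x)-\mu_q\|_2\le\sum_{i=0}^q3E2^{-i}4^{-(q-i)}\le6E2^{-q}.$$

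Also $|\mu_q-\sum_jp_jg_j(x)|\le E2^{-q}$. As $\varphi$ is 1-Lipschitz, the error bound follows.

For the depth, follow a branch through $\Delta_i$. It passes one gate for $\varphi$, then $4(q-i)+3$ for the partial sums and $4(q-i)$ for the average. At most four more nodes handle the difference, sign and mean. The remaining subtree has depth at most $8(i+\ell-1)$, giving $8(q+\ell)$ in total. The leaf $S_{-1}$ lies at depth $4q+5$. Each branch gains at most one mean, and only if layer $\ell$ aggregates. ∎

The next lemma passes from one input to all inputs. For functions $e_1,\dots,e_T$ and independent uniform signs $\xi_i$, put

$$R(e_1,\dots,e_T)=\mathbb E\sup_x\sum_i\xi_ie_i(x).$$

We use three standard facts [19, Chapter 26].

- *Contraction.* Composing each $e_i$ with its own 1-Lipschitz function does not increase $R$.
- *Symmetrisation.* If $F_1,\dots,F_T$ are independent copies of a bounded random function $F$, then $\mathbb E\sup_x\pm\sum_i(F_i(x)-\mathbb EF(x))\le2\,\mathbb E\,R(F_1,\dots,F_T)$ for either sign.
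- *McDiarmid's inequality.* Suppose that changing one of $T$ independent variables changes a function of them by at most $b$. Then the function exceeds its mean by $s$ with probability at most $\exp(-2s^2/(Tb^2))$.

**Lemma 9.** *Let $F$ be a random expression of depth at most $d$ and modal depth at most $m$. Let $F_1,\dots,F_T$ be independent copies, where*

$$T\ge\big(16\cdot25^d\,\delta k^m+8\ln(2/\zeta)\big)/\varepsilon^2.$$

*With probability at least $1-\zeta$, their average is within $\varepsilon$ of $\mathbb EF$ on every pointed dataset.*

*Proof.* We first show, by induction on $d$ and for all $m$ and $T$, that fixed expressions with these depth bounds satisfy

$$R(e_1,\dots,e_T)\le5^d\sqrt{\delta k^mT}.\tag{2}$$

**Base Case.** Suppose that all $e_i$ are leaves, and that $T_U$ of them equal $U$. Then

$$R\le\sum_U\mathbb E\Big|\sum_{i:e_i=U}\xi_i\Big|\le\sum_U\sqrt{T_U}\le\sqrt{\delta T}.$$

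**Inductive Step.** Put $B=5^{d-1}\sqrt{\delta k^mT}$. Split the indices according to whether the root of $e_i$ is a leaf, a gate or a mean, and take the supremum separately for each group.

The leaves contribute at most $B$, by the base case. The gates $\psi_i(e_i'+e_i'')$ contribute at most $R((e_i')_i)+R((e_i'')_i)\le2B$, by contraction and the induction hypothesis.

Now fix $P$ and consider the $T_P$ indices with $e_i=\mathrm{mean}_P\,e_i'$. Put $Z=\sum_i\xi_ie_i'$, summing over these indices. By linearity of the mean, for every $x$ and any fixed $y_0$,

$$\sum_i\xi_ie_i(x)=(\mathrm{mean}_P\,Z)(x)\le\max\{0,\sup_yZ(y)\}\le\sup_yZ(y)+|Z(y_0)|.$$

The right side has expectation at most $5^{d-1}\sqrt{\delta k^{m-1}T_P}+\sqrt{T_P}$. Since $\sum_P\sqrt{T_P}\le\sqrt{kT}$, the means contribute at most $2B$. The total is at most $5B$, which proves (2).

**Conclusion.** By symmetrisation and (2), each of the two one-sided suprema of $\frac1T\sum_iF_i-\mathbb EF$ has expectation at most $\varepsilon/2$. Changing one copy changes it by at most $2/T$. So it exceeds $\varepsilon$ with probability at most $\exp(-T\varepsilon^2/8)\le\zeta/2$. ∎

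**Lemma 10.** *Let $h$ be a normalised neuron and $0<\varepsilon\le1$. Some expression of depth $O(\log(\delta(k+1)^L/\varepsilon))$ is within $\varepsilon$ of $h$ on every pointed dataset. Its modal depth is at most the number of aggregating layers.*

*Proof.* Take the least $q$ with $7^L2^{-q}\le\varepsilon/2$. By Lemma 8, $\mathbb EF_{h,q}$ is within $\varepsilon/2$ of $h$ everywhere. Apply Lemma 9 with accuracy $\varepsilon/2$, with $\zeta=1/2$, and with $T$ the least admissible power of two. The average has depth at most $8(q+L)+\log T$, which is within the stated bound. ∎

### A.2 From Expressions to Concepts

We treat two settings together.

- In the *ratio setting*, $\mathcal X$ contains all pointed datasets, concepts are ratio concepts, and $\lambda=0$.
- In the *ALCQ setting*, $\mathcal X$ contains the pointed datasets of degree at most $n$, concepts are in ALCQ, and $\lambda=\log\log n$.

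In both, $\mathcal X$ is closed under moving to a neighbour. In the ALCQ setting, a *degree class* is a subset of $\mathcal X$ obtained as follows. For each $P$, require the $P$-degree of the distinguished constant either to be $0$ or to lie in a prescribed range $[2^j,2^{j+1})$.

A function $z$ on $\mathcal X$ with finite range has *cost* at most $s$ if, for every set $V$ of values, some concept of depth at most $s$ defines $z\in V$ on $\mathcal X$. Cost on a degree class is defined in the same way.

**Lemma 11.** *Let $C$ have depth $s$, and let $r\ge0$ be an integer. There is a function $\tilde\rho:\mathcal X\to\{0,\dots,2^r\}$ with $|\tilde\rho-2^r\rho_P(C)|\le1$ and cost at most $s+\lambda+O(r+1)$. On a degree class, the term $\lambda$ can be omitted.*

*Proof.* In the ratio setting, take $\tilde\rho=\lfloor2^r\rho_P(C)\rfloor$. Each value is defined by two ratio tests, and each set of values by a balanced disjunction of at most $2^r+1$ such concepts.

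In the ALCQ setting, cut each range $[2^j,2^{j+1})$ with $2^j\le n$ into blocks of $\max\{1,2^{j-r-1}\}$ consecutive integers. There are at most $2^{r+1}$ blocks per range, and every block $[N,N']$ satisfies $1-N/N'\le2^{-r-1}$.

If the $P$-degree is $0$, put $\tilde\rho=0$. If it lies in $[N,N']$ and exactly $y$ neighbours satisfy $C$, put $\tilde\rho=\lfloor2^ry/N'+1/2\rfloor$. Replacing the degree by $N'$ costs at most $1/2$, and so does the rounding.

Within a block, each value of $\tilde\rho$ corresponds to an interval $[y,y']$ of counts. It is therefore defined by

$${\ge_N}P.\top\sqcap{\le_{N'}}P.\top\sqcap{\ge_y}P.C\sqcap{\le_{y'}}P.C.$$

Any set of values is a disjunction of $O(4^r\log n)$ such concepts, possibly together with ${\le_0}P.\top$. On a degree class, $O(4^r)$ suffice. Balancing the disjunction gives the bound. ∎

**Lemma 12.** *Suppose that $y_0,\dots,y_Q$ each take at most 49 values and that $y_j$ has cost at most $c_1j+s$, where $c_1\ge7$. Then every function of $(y_0,\dots,y_Q)$ has cost at most $c_1Q+s+7$.*

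*Proof.* The case $Q=0$ is immediate. For $Q>0$, any condition on the tuple is a disjunction of at most 49 concepts $[y_Q=v]\sqcap C_v$, where $C_v$ is a condition on $y_0,\dots,y_{Q-1}$. By induction, both conjuncts have depth at most $c_1Q+s$. The conjunction adds 1 and the disjunction adds 6. ∎

A *code* of an expression $e$ is a sequence of integer-valued functions $z_0,z_1,\dots$ on $\mathcal X$ with $|z_q-2^qe|\le1$. Put $z_{-1}=0$. The *digits* $y_q=z_q-2z_{q-1}$ lie in $\{-3,\dots,3\}$, and

$$z_q=\sum_{j\le q}2^{q-j}y_j.$$

Because its range is so small, $y_q$ is determined by $z_q\bmod8$ and $z_{q-1}\bmod8$.

**Lemma 13.** *There are absolute constants $c_1\ge7$ and $c_2$ such that every expression of depth at most $d$ and modal depth at most $m$ has a code whose digit $y_q$ has cost at most*

$$c_1q+c_2(d+1)+m\lambda.$$

*The concepts involved nest at most $m$ quantifiers. On a degree class, and for $m\ge1$, the last term can be replaced by $(m-1)\lambda$.*

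*Proof.* We use induction on the expression. The $O(\cdot)$ terms below do not depend on $c_1$ or $c_2$, and we choose $c_1$ first.

**Base Case.** For a leaf $e$, take $z_q=2^qe$. Then $y_0=e$ and all other digits vanish.

**Inductive Step for Gates.** Let $e=\psi(e'+e'')$, where $e'$ and $e''$ have codes $z'$ and $z''$. Put $Q=q+3$. Choose $z_q$, as a function of $(z'_Q,z''_Q)$, to be an integer within $3/4$ of

$$2^q\psi\big((z'_Q+z''_Q)/2^Q\big).$$

This number is within $1/4$ of $2^qe$, so $z$ is a code.

The digit $y_q$ is a function of the pairs $(y'_j,y''_j)$ with $j\le Q$. Pair $j$ has cost at most $c_1j+c_2d+m\lambda+O(1)$. By Lemma 12, $y_q$ has cost at most

$$c_1q+c_2d+m\lambda+3c_1+O(1).\tag{3}$$

**Inductive Step for Means.** Let $e=\mathrm{mean}_P\,e'$, and again put $Q=q+3$. For $0\le i\le Q$ and $|v|\le3$, let $C_{i,v}$ define $y'_{Q-i}=v$. Then $2^qe$ is within $1/8$ of

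$$\tfrac18\,\mathrm{mean}_P\,z'_Q=\sum_{i,v}v\,2^{i-3}\rho_P(C_{i,v}).$$

Apply Lemma 11 to $C_{i,v}$ with $r=2i+4$, obtaining $\tilde\rho_{i,v}$. Put

$$w_{i,v}=v\,\tilde\rho_{i,v}\,2^{-i-7},\qquad z_q=\Big\lfloor\tfrac12+\sum_{i,v}w_{i,v}\Big\rfloor.$$

Each $w_{i,v}$ differs from the corresponding term of the sum by at most $|v|2^{-i-7}$. These errors total at most $3/16$. So $|z_q-2^qe|\le1/2+3/16+1/8<1$, and $z$ is a code.

It remains to compute $z_q\bmod8$. Write each $w_{i,v}\bmod8$ in binary, with three integer places and $Q+7$ fractional places. Only its $i+10$ most significant places can be non-zero. Each of these bits has cost at most

$$c_1(Q-i)+c_2d+m\lambda+O(i+1).$$

Starting from $1/2$, add these numbers modulo 8 one at a time, by ripple-carry addition, in order of *decreasing* $i$. This gives a grid of full adders, with one row for each summand and one column for each place. Every wire leads to the next row or to the next more significant column.

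A summand with index $i$ occupies one of the last $7(i+1)$ rows, and its non-constant bits lie in the top $i+10$ columns. So every path from such a bit to an output passes $O(i+1)$ adders. Paths from constant bits pass $O(Q+1)$ adders.

Unfolding the grid into concepts preserves depth. Hence, for an absolute constant $c_0$, each bit of $z_q\bmod8$ has cost at most

$$\max_{0\le i\le Q}\big(c_1(Q-i)+c_0(i+1)\big)+c_2d+m\lambda.$$

Choose $c_1=\max\{7,c_0\}$, so that the maximum is attained at $i=0$. The digit $y_q$ is a function of the six bits of $z_q\bmod8$ and $z_{q-1}\bmod8$. It therefore satisfies (3).

**Conclusion.** Choose $c_2$ to exceed the term $3c_1+O(1)$ in (3). This closes the induction. Only the step for means adds a level of quantifiers.

For a degree class, repeat the induction. At a gate, use the bounds on the degree class for both arguments. At a mean, use the bound on $\mathcal X$ for the argument, and omit $\lambda$ in Lemma 11. ∎

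### A.3 Theorem 1

*Proof.* Put $\varepsilon=\gamma/(8\Gamma)$. Lemma 10 gives an expression $e$ of depth $O(\log K)$ and modal depth at most $L$ with $|e-f/\Gamma|\le\varepsilon$ everywhere. Take its code from Lemma 13, and the least $q$ with $2^{-q}\le\varepsilon$. On $\mathcal X$ we have

$$|\Gamma2^{-q}z_q-f|\le\gamma/4.$$

Let $C$ define the condition $\Gamma2^{-q}z_q\ge t+\gamma/2$. Then, on $\mathcal X$,

$$f\ge t+\gamma\ \Longrightarrow\ C\ \Longrightarrow\ f>t.\tag{4}$$

By Lemmas 12 and 13, $C$ can be chosen with depth $O(\log K)+L\lambda$ and at most $L$ nested quantifiers. A concept of depth $s$ has size less than $2^{s+1}$. Since $K\ge2$, the size of $C$ is at most $K^{O(1)}2^{L\lambda}$.

**Part 1.** In the ratio setting, $\mathcal X$ contains all pointed datasets and $\lambda=0$. So $C\sqsubseteq A$ is the required rule.

**Part 2.** In the ALCQ setting, we must also ensure soundness outside $\mathcal X$. Put $G_0=\top$, and let $G_{\ell+1}$ be the conjunction over all $P$ of

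$${\le_n}P.\top\sqcap\forall P.G_\ell.$$

The concept $G_L$ has size $O((k+1)^L)$ and holds throughout $\mathcal X$. We use the rule $C\sqcap G_L\sqsubseteq A$. By (4), it derives the required predictions.

Suppose that $(D,a)\models C\sqcap G_L$ for an arbitrary $D$. Delete every binary fact whose first argument cannot be reached from $a$ in fewer than $L$ steps. The result has degree at most $n$. Neither $f$ nor the truth of $C$ changes at $a$. So (4) gives $f(D,a)>t$.

**Part 3.** Work on the degree class of the given prediction. There, $C$ has depth $O(\log K)+(L-1)\lambda$. Conjoin $G_L$ and the at most $2k$ number restrictions that specify the class. The deletion in part 2 preserves the degrees of the distinguished constant, so the same argument proves soundness. ∎

The exponent of $\log n$ comes only from the modal depth of $e$, so it counts only aggregating layers.

The construction is effective. Its only random step is drawing the copies in Lemma 9, and taking $T$ larger by a factor $O(\log(2/\zeta))$ gives failure probability $\zeta$. Every precision index used in Lemma 13 is at most $q$ plus three times the depth of $e$. So all truth tables have polynomial size. The tolerance $3/4$ at gates allows the activations to be evaluated approximately.

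### A.4 Proposition 2

*Proof.* In a MAGNN, normalised neurons take values in $[0,1]$. In (1), all signs are positive and $\varphi$ is non-decreasing. Let $\eta=2^{-r}$ be the largest power of two with $9L\eta\le\gamma/\Gamma$.

**Reducing the Fan-In.** By Lemma 10, each $g_j$ in (1) is everywhere within $\eta$ of an expression of depth $O(\log K)$ and modal depth at most $L$. Apply Lemma 9 to these expressions, drawn according to $p$. This gives indices $j_1,\dots,j_T$, with $T=K^{O(1)}$, such that $\frac1T\sum_ig_{j_i}$ is everywhere within $3\eta$ of $\sum_jp_jg_j$.

**Lower Estimates.** Let $\mathcal N$ contain the $O(\eta^{-1}\log n)$ right endpoints of the blocks in Lemma 11. Define $\underline\rho_P(C)$ as the largest multiple $\theta$ of $\eta$ in $(0,1]$ for which

$$\bigsqcup_{N\in\mathcal N}\big({\ge_{\lceil\theta N\rceil}}P.C\sqcap{\le_N}P.\top\big)\tag{5}$$

holds, or as $0$ if there is none. For these $\theta$, the concept (5) defines $\underline\rho_P(C)\ge\theta$. We have $\underline\rho_P(C)\le\rho_P(C)$ on all datasets, and the difference is at most $2\eta$ on datasets of degree at most $n$.

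We now define estimates $\underline h$, starting from $\underline U=U$. If $g_j=h_j$, put $\underline g_j=\underline h_j$. If $g_j=\mathrm{mean}_P\,h_j$, put

$$\underline g_j=\eta\sum_{s=1}^{1/\eta}\underline\rho_P\big([\underline h_j\ge s\eta]\big).$$

With $\rho_P$ in place of $\underline\rho_P$, this would equal $\mathrm{mean}_P\,\underline h_j$. Finally, let $\underline h$ be

$$\max\Big\{0,\ \varphi\Big(\frac1T\sum_i\underline g_{j_i}\Big)-3\eta\Big\},$$

rounded down to a multiple of $\eta$.

By induction, $\underline h\le h$ on all datasets. On datasets of degree at most $n$, each layer adds at most $9\eta$ to the error: $2\eta$ for the ratios, $3\eta$ for sampling, $3\eta$ for the subtraction and $\eta$ for rounding. So, for the output neuron, the condition $\underline h\ge t/\Gamma$ is sound and covers the required predictions.

**Size.** The integer $\eta^{-2}\sum_i\underline g_{j_i}$ counts the true members of a list of $T/\eta^2$ concepts, with repetitions. Each is a condition $\underline h_j\ge s\eta$ or an instance of (5) built on such a condition. As $\varphi$ is non-decreasing, every condition $\underline h\ge\theta$ is a threshold function of this list.

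Threshold functions of $M$ bits have efficiently constructible monotone formulas of depth $O(\log M)$, by the sorting networks of [20]. So every condition $\underline h\ge\theta$ is a positive concept, and each layer multiplies the size by at most $K^{O(1)}\log n$. This proves part 2.

For part 3, let $\mathcal N$ in the outermost quantifiers contain only the $P$-degree of the given constant, or be empty if that degree is $0$. This saves one factor of $\log n$. ∎

For a neuron with $M$ inputs, one can instead choose the list $j_1,\dots,j_T$ by rounding $p$ to a distribution with denominator $T=M/\eta$. The construction is then deterministic, with $(MK)^{O(L)}$ in place of $K^{O(L)}$, where $M$ is the largest fan-in.

### A.5 Corollary 3

*Proof.* Here constants may depend on $L$ and $\Lambda$. All features lie in $[-R,R]$, where $R=\Lambda^L$. On such inputs, a layer is $O(1)$-Lipschitz in the maximum norm over vertices and coordinates. Indeed, changing all inputs by at most $\theta$ changes each attention weight by a factor of at most $e^{4\Lambda\theta}$.

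Write $s=\mathbf s\cdot\mathbf v_{\ell-1}$ and $s'=\mathbf s'\cdot\mathbf u_{\ell-1}$. Take a uniform grid on $[-\Lambda R,\Lambda R]$ with spacing $\eta\le1$, and let $\phi_z$ be the piecewise linear hat function at grid point $z$. Replace $\kappa(s+s')$ by $\sum_z\phi_z(s)\kappa(z+s')$.

Since $\ln\kappa$ is 1-Lipschitz, this changes the value by a factor of at most $e^\eta$. The features stay in $[-R,R]$, and the output changes by $O(\eta)$. Choose $\eta=\Theta(\gamma)$ so that this change is at most $\gamma/4$.

Coordinate $j$ of a modified head equals

$$\frac{\sum_z\phi_z(s)\,\mathrm{mean}_P\big(\kappa(z+s')\,\mathbf u_{\ell-1}[j]\big)}{\max\big\{\kappa_{\min},\ \sum_z\phi_z(s)\,\mathrm{mean}_P\,\kappa(z+s')\big\}},$$

where $\kappa_{\min}>0$ is the minimum of $\kappa$ on $[-2\Lambda R,2\Lambda R]$. The maximum matters only when there are no neighbours.

Products can be computed as $xy=((x+y)^2-(x-y)^2)/4$. Squaring, the reciprocal and $\kappa$ are $O(1)$-Lipschitz on the ranges involved, and each $\phi_z$ is $1/\eta$-Lipschitz. So a modified layer is computed by $O(1)$ mean-GNN layers, each with $\Lambda_\ell=O(1/\eta)$, only one of which aggregates.

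We obtain a mean-GNN with $O(1)$ layers, at most $L$ of them aggregating, and gain $(2/\gamma)^{O(1)}$. Apply Theorem 1 to it with threshold $t+\gamma/4$ and margin $\gamma/2$. The resulting rules are sound for the attention network and derive its required predictions of margin $\gamma$. ∎

### A.6 Theorem 4 and Corollary 5

We count occurrences of atoms. Rewriting all ALCQ quantifiers in terms of $\ge_m$ and $\neg$ does not change this count.

*Proof of Theorem 4(1).* Let $f=\mathrm{mean}_P^L\,U$, the $L$-fold mean of $U$. A plain MAGNN computes this.

**Pairs of Trees.** Take intervals $I_j=(\alpha_j,\beta_j]$ with positive integer endpoints. Let $Y_0$ be a leaf satisfying $U$, and let $N_0$ be a leaf with no unary facts. For $j\ge1$, both trees have an unlabelled root:

- the children in $Y_j$ are $\beta_j$ copies of $Y_{j-1}$ and $\alpha_j$ copies of $N_{j-1}$;
- the children in $N_j$ are $\alpha_j$ copies of $Y_{j-1}$ and $\beta_j$ copies of $N_{j-1}$.

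All edges use $P$ and point away from the root. The value of $\mathrm{mean}_P^j\,U$ is $(1+g_j)/2$ at the root of $Y_j$ and $(1-g_j)/2$ at the root of $N_j$, where

$$g_j=\prod_{i\le j}\frac{\beta_i-\alpha_i}{\beta_i+\alpha_i}.$$

*Claim.* If a concept distinguishes the roots of $Y_j$ and $N_j$, then it contains an atom under exactly $j$ quantifiers whose numbers, read from the inside out, lie in $I_1,\dots,I_j$.

For $j=0$, every quantified concept has the same value at the two leaves. So some atom outside all quantifiers distinguishes them.

For $j>0$, some outermost subconcept ${\ge_m}P.C'$ distinguishes the roots. Then $C'$ distinguishes $Y_{j-1}$ from $N_{j-1}$, since otherwise the two counts would be equal. The counts are thus $\alpha_j$ and $\beta_j$, in some order, which forces $m\in I_j$. The induction hypothesis for $C'$ completes the claim.

**The Dataset.** Let $\Sigma$ contain all sequences $(I_1,\dots,I_{L-1})$ of the form

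$$I_1=\big(u2^{e_1},(u+1)2^{e_1}\big],\qquad I_j=\big(2^{e_j},2^{e_j+1}\big]\quad(j\ge2),$$

with integers $w\le u<2w$ and $0\le e_j<S$. Then $|\Sigma|=wS^{L-1}$. The intervals available in any one position are pairwise disjoint. Every sequence has

$$g_{L-1}=\frac{3^{2-L}}{2u+1}\ge g:=\frac{3^{2-L}}{4w}.$$

Give a root $a$ one child $Y_{L-1}$ for each sequence in $\Sigma$. This dataset $D$ satisfies the stated degree bound. Since $g_{L-1}$ depends only on $u$, the value $f(D,a)$ does not depend on $S$. Put $t=f(D,a)-g/2$. This fixes the network and gives the stated margin.

**Conclusion.** Suppose that an explanation $C\sqsubseteq A$ has fewer than $|\Sigma|/2$ atom occurrences. Say that an occurrence *serves* a sequence if it lies under exactly $L$ quantifiers and the numbers of the inner $L-1$ lie in the respective intervals. Each occurrence serves at most one sequence. So more than half of the sequences are unserved.

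For each unserved sequence, replace its subtree $Y_{L-1}$ by $N_{L-1}$. By the claim, no argument of an outermost quantifier of $C$ detects the change. Thus $C$ still holds at $a$. However, $f$ has dropped by more than $g/2$ and is now below $t$. This contradicts soundness. ∎

The claim also shows that the exponent $L$ in Theorem 1(2) is optimal. Take $t=1/2$, $\gamma=3^{-L}/2$ and $n\ge2^{S+1}$. The rule must distinguish $Y_L$ from $N_L$ for all $S^L$ sequences of $L$ intervals $(2^e,2^{e+1}]$ with $0\le e<S$.

*Proof of Theorem 4(2).* Let the first layer average $\mathrm{mean}_P\,U$ over all $P$ and $U$. Let each later layer average $\mathrm{mean}_P$ of the previous neuron over all $P$. Put $t=1/2$.

Take the tree of depth $L$ in which every inner vertex has one $P$-neighbour for each $P$, and every leaf satisfies all unary predicates. If some leaf facts are deleted, $f$ at the root is the fraction of the $\delta k^L$ leaf facts that remain.

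In an explanation, the predicates of the quantifiers above an atom occurrence determine at most one vertex at which it is evaluated. Delete all leaf facts that no occurrence reads. The body still holds at the root. By soundness, at least $\delta k^L/2$ facts remain, so there are at least that many occurrences. ∎

*Proof of Theorem 4(3).* Take $f=\mathrm{mean}_P^L\,U$ and $t=1/2$. Use the complete $n$-ary tree of depth $L$ with $U$ at every leaf.

Given an $\Omega$-explanation, choose witnesses for its operators $\exists_m$ from the root downwards. Each atom occurrence is then witnessed by one unary fact. Keep these facts and all edges, and delete the other unary facts. The body still holds at the root. By soundness, at least $n^L/2$ unary facts remain. ∎

*Proof of Corollary 5.* Let $E$ be the worst-case size. Theorem 1(3) gives the upper bound.

For the lower bound, put $R=\Gamma/\gamma$. Multiplying the last layer and the threshold of a plain MAGNN by $\Gamma$ gives gain $\Gamma$ and multiplies the margin by $\Gamma$. Take $w=\lfloor3^{2-L}R/8\rfloor$. Since $R\ge9^L$, we have $w\ge\sqrt R$ and $2^L\le R^{1/3}$.

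For large $n$, Theorem 4(1) applies with $S=\lceil(\log n)/2\rceil$. It gives

$$E\ge\sqrt R\,2^{-L}(\log n)^{L-1}\ge R^{1/6}(\log n)^{L-1}.$$

Theorem 4(2) gives $E\ge\delta k^L/2$. As $K\le\delta k^LR^{4/3}$, we obtain $K(\log n)^{L-1}\le2E^9$. ∎

### A.7 Theorem 6

*Proof.* We construct many networks, no two of which can share an explanation.

**A Family of Sets.** Let $m$ be a multiple of 16 and put $N=m/2$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. Greedy selection therefore gives $2^{m/16}$ words at pairwise distance at least $N/4$.

Associate with a word $w$ the set $\{2i-w_i:1\le i\le N\}$. This gives $2^{m/16}$ subsets of $\{1,\dots,m\}$, each of size $N$, any two of which share at most $3N/4$ elements. For $m=m_{\ell-1}$, call them $S^\ell_1,\dots,S^\ell_{m_\ell}$.

**Networks and Trees.** Let $\mathrm{agg}$ be max or sum. Put $h^0_i=U_i$ and

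$$h^\ell_i=\mathrm{ReLU}\Big(-3+\frac4{|S^\ell_i|}\sum_{j\in S^\ell_i}\mathrm{agg}_P\,h^{\ell-1}_j\Big).$$

Every layer has non-negative weights and $\Lambda_\ell=4$.

Let $\tau^0_i$ be a vertex satisfying only $U_i$. Let $\tau^\ell_i$ have an unlabelled root, with one child $\tau^{\ell-1}_j$ for each $j\in S^\ell_i$.

We claim that, at the root of $\tau^\ell_{i'}$, the value of $h^\ell_i$ is $1$ if $i=i'$ and $0$ otherwise. This holds for $\ell=0$. If it holds for $\ell-1$, then the aggregated vector at that root is the indicator of $S^\ell_{i'}$, for both max and sum. Hence

$$h^\ell_i=\mathrm{ReLU}\big(4\,|S^\ell_i\cap S^\ell_{i'}|/|S^\ell_i|-3\big),$$

which proves the claim.

**Conclusion.** For $1\le i\le m_L$, let $\mathcal M_i$ have output $h^L_i$ for $A$, output $0$ for the other predicates, and threshold $1/2$. It predicts $A$ with margin $1/2$ at the root of $\tau^L_i$, a tree of degree $n=m_{L-1}/2$. It does not predict $A$ at the root of any other $\tau^L_{i'}$.

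An explanation for $\mathcal M_i$ therefore derives $A$ at the root of $\tau^L_i$ and at none of the other roots. So different networks need different rules. There are $m_L=2^{n/8}$ networks, but only $2^{n/8}-1$ binary strings of length less than $n/8$. For some $i$, every explanation thus has at least $n/8$ bits. ∎
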